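\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}

\title{Optimal Pure Privacy Amplification of Local Randomizers through
Multistage Sampling of Fixed and Random Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multistage sampling (MUST) produces samples with repeated records, so an
algorithm needs to process only the distinct ones. We determine how much
pure differential privacy (DP) such sampling can provide when each distinct
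record passes once through an $\epsilon$-DP local randomizer and the weighted
histogram of the reports is released. Write the amplified guarantee as
$\epsilon'=\log(1+(N/n)(e^\epsilon-1))$, and require the variance of a sample
of size $m$. Sampling without replacement has $N=m$. For one-bit randomizers,
we compute $N$ exactly for every MUST procedure and find its minimum at every
depth up to absolute constants. For large $\epsilon$, each of the first few
resampling stages gains a factor of order $\epsilon$. The optimum over all
fixed depths is $me^{-\epsilon/2}(1+\arcsin\tanh(\epsilon/2))+O(1)$. A
geometrically distributed depth breaks this barrier: it gives
$N=O(k+\sqrt{kme^{-\epsilon}})$ for every randomizer with $k$ outputs. This is
the rate of amplification by shuffling, with $\delta=0$ and with $k$ in place
of $\log(1/\delta)$. A lower bound for all data-independent samplers shows
that the rate is optimal in $m$, $k$ and $\epsilon$ for $k\le m\le n/4$, and
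that sampling without replacement is exactly optimal for $k>m$.
\end{abstract}

\noindent\textbf{keywords}: effective sample size, local randomizer, lower
bound, multistage sampling, privacy amplification (PA), pure differential
privacy, shuffling.

\section{Introduction}
\subsection{Background}
Differential privacy (DP) \citep{dwork} limits the influence of one record on
the distribution of a released output. Random sampling strengthens this
guarantee, an effect known as privacy amplification (PA). The standard schemes
have one stage and include sampling without replacement (WOR) and with
replacement (WR).

\citet{must} propose the MUltistage Sampling Technique (MUST), which chains
WOR and WR stages. A MUST sample has few distinct records, so an expensive
function can be evaluated once per distinct record and weighted by its
multiplicity. They prove a guarantee $(\epsilon',\delta')$ with
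$\epsilon'=\log(1+\eta(e^\epsilon-1))$, where $\eta$ is the probability that a
record is sampled. Their $\delta'$ can be positive even for a pure DP base
mechanism, a situation they call weak PA. They also suggest that two stages
are enough in practice.

This leaves three questions. Can additional stages lower $\epsilon'$ with
$\delta'=0$ and no increase in variance? If so, how many stages are useful?
What is the best that any sampler can do? We answer them for the case in which
the function evaluated at each distinct record is a local randomizer.

\subsection{Related Work}
\citet{balle} analyze WOR and WR for generic base mechanisms, and \citet{must}
extend their coupling method to two stages. \citet{wang} study the bootstrap
under $f$-DP, and \citet{schuchardt} derive mechanism-specific bounds for WR.
These analyses charge for repeated records through group privacy.
\citet{berthier} give a small example in which WR is more private than WOR.

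For local randomizers, PA usually comes from shuffling
\citep{erlingsson,cheu}. The bound of \citet{feldman}, applied to a WOR sample
of size $m\ge16e^\epsilon\log(2/\delta)$, gives
\begin{equation}\label{eq:shuffle}
e^{\epsilon'}-1=O\Big(\frac{e^\epsilon-1}{n}
\sqrt{me^{-\epsilon}\log(4/\delta)}\Big),\qquad \delta'=\frac mn\delta .
\end{equation}
A positive $\delta$ is necessary: \citet{balcer} prove that shuffling one
report per user gives no pure PA. To our knowledge, the best pure guarantee
previously available from data-independent sampling, at the variance of a
sample of size $m$, is the WOR bound $e^{\epsilon'}-1=(m/n)(e^\epsilon-1)$.

Pure DP can also be reached by introducing new values. Examples are the
pseudo-counts of the multinomial--Dirichlet synthesizer
\citep{machanavajjhala}, additional messages from users \citep{ghazi}, and
dummy reports from the shuffler \citep{murakami}. \citet{lin} remove $\delta$
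by mixing the output with a uniform distribution and adding noise. Their
conversion replaces $\log(1/\delta)$ by the dimension times a logarithm, which
anticipates the form of our rate. The samplers studied here only drop and copy
reports, and they never read them.

\subsection{Our Work and Contributions}
We compare samplers of effective size at least $m$ and write
$e^{\epsilon'}-1=(N/n)(e^\epsilon-1)$. All guarantees have $\delta'=0$.
\begin{itemize}
\item We give an exact formula for $N$ for every MUST procedure and one-bit
randomizers (Theorem~\ref{thm:exact}).
\item We determine the best $N$ at every depth up to absolute constants, and
over all fixed depths up to an additive constant (Theorem~\ref{thm:depth}).
Deep MUST turns the factor $e^\epsilon$ in the WOR bound into about
$(1+\pi/2)e^{\epsilon/2}$, and no fixed design does better. Two stages gain at
most a factor of order $\epsilon^2$ for large $\epsilon$.
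\item We show that a random depth gives $N\le2k+9\sqrt{kme^{-\epsilon}}$ for
all randomizers with $k$ outputs, using at most $2m$ distinct records
(Theorem~\ref{thm:geo}). For fixed $k$ and $\epsilon$, this improves the pure
PA factor from $m/n$ to order $\sqrt m/n$.
\item We prove a matching lower bound for all data-independent samplers
(Theorem~\ref{thm:lower}).
\end{itemize}
The proofs are in the Supplementary Materials.

\section{Preliminaries}
Datasets $X=(X_1,\dots,X_n)$ and $X'$ are neighbors if they differ by the
substitution of one record. Throughout, $\epsilon>0$, $m\ge2$ and $k\ge2$ are
given, $m$ and $k$ are integers, and
\[
\gamma=1/(1+e^\epsilon).
\]

\begin{defn}[pure DP and local randomizers]
A mechanism $\mathcal M$ is $\epsilon$-DP if
$\Pr(\mathcal M(X)\in O)\le e^\epsilon\Pr(\mathcal M(X')\in O)$ for all
neighbors $X,X'$ and all events $O$. An $\epsilon$-DP local randomizer $R$
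with $k$ outputs maps one record to $[k]=\{1,\dots,k\}$ and satisfies
$R(s|x)\le e^\epsilon R(s|x')$ for all $s,x,x'$.
\end{defn}
Randomized response, which flips a bit with probability $\gamma$, is the basic
example. The definition implies
$|R(s|x)-R(s|x')|\le(1-2\gamma)(R(s|x)+R(s|x'))$, and hence
\begin{equation}\label{eq:tv}
\tfrac12\textstyle\sum_s|R(s|x)-R(s|x')|\le1-2\gamma=\gamma(e^\epsilon-1).
\end{equation}

\begin{defn}[sampler and release]
A sampler $\Sa$ draws a nonzero vector $K=(K_1,\dots,K_n)$ of nonnegative
integer multiplicities, independently of the data. Put $|K|=\sum_iK_i$ and
$A=\#\{i:K_i>0\}$. Each of the $A$ sampled records independently produces one
report $Z_i\sim R(\cdot|X_i)$. The only quantity released is the histogram $Y$
with $Y_s=\sum_iK_i\one\{Z_i=s\}$.
\end{defn}
Equivalently, all $n$ records are randomized first, and the reports are then
dropped, copied and shuffled.

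\begin{defn}[effective size and exposure]
The effective size of $\Sa$ is $1/\tau$, where $\tau=\E\sum_i(K_i/|K|)^2$. The
exposure $N_k(\Sa)$ is the least $N$ such that, for every $\epsilon$-DP local
randomizer with $k$ outputs, the release is $\epsilon'$-DP with
\[
\epsilon'=\log\Big(1+\frac Nn(e^\epsilon-1)\Big).
\]
\end{defn}
For i.i.d.\ records, $Y/|K|$ is unbiased for the distribution of a report, and
its covariance matrix is $\tau$ times that of the indicator vector of one
report. Thus samplers of equal effective size give equal variance to every
linear estimator. The exposure is nondecreasing in $k$.

\begin{thm}[PA by WOR \citep{balle}]\label{thm:wor}
If $\mathcal M$ is $\epsilon_1$-DP on datasets of size $b\le n$, then
$\mathcal M$ applied to a uniformly random subset of $b$ out of $n$ records is
$\log(1+(b/n)(e^{\epsilon_1}-1))$-DP.
\end{thm}
In particular, WOR$(n,m)$ has effective size $m$ and exposure at most $m$.

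\begin{rem}[choice of setting]
Some restriction on the base mechanism is needed to improve on WOR with
$\delta'=0$. Let $|K|=b$, and add Laplace noise of scale $1/\epsilon$ to the
number of ones in the sample. Comparing the all-zero dataset with its
neighbors in the upper tail gives
$e^{\epsilon'}\ge\max_i\E e^{\epsilon K_i}\ge1+(b/n)(e^\epsilon-1)$, and
$b\ge1/\tau$. In our setting the copies of a record share one report. The
generic theorem of \citet{must} does not cover this release, and our results
make no claim about their Laplace and Gaussian mechanisms.
\end{rem}

\section{Multistage Sampling and Its Optimal PA Effect}
\subsection{PA via MUST of any depth}
A MUST procedure is a finite sequence of WOR and WR stages of fixed sizes. Two
consecutive WOR stages form one WOR stage, and a WR stage followed by a WOR
stage forms one WR stage \citep{must}. Every procedure therefore has the
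following form.

\begin{defn}[MUST of depth $d$]
MUST$(b_0;b_1,\dots,b_d)$ draws $b_0\le n$ records without replacement, which
form level $0$. For $\ell=1,\dots,d$, level $\ell$ consists of $b_\ell$ draws
with replacement from level $\ell-1$. Level $d$ is the final sample.
\end{defn}
WOR has depth $0$. WR (with $b_0=n$) and the procedure MUSTow of \citet{must}
have depth $1$, and their MUSTww has depth $2$. The number $\tau$ is the
probability that two independent uniform positions of the final sample hold
the same record. Tracing these positions back through the levels gives
\begin{equation}\label{eq:tau}
1-\tau=\textstyle\prod_{\ell=0}^d(1-1/b_\ell).
\end{equation}

\begin{thm}[exact PA of MUST]\label{thm:exact}
Every MUST procedure satisfies
\[
N_2=\frac{\E[A\gamma^A]}{\E[\gamma^A]},
\]
and randomized response attains this value.
\end{thm}

\begin{rem}[comparison with $\eta$]
The inclusion probability satisfies $n\eta=\E A\ge1/\E[1/A]\ge1/\tau$. A
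formula based on $\eta$ can therefore never show an advantage over WOR at equal
variance. Theorem~\ref{thm:exact} replaces $\E A$ by a smaller, tilted mean.
The most revealing output consists only of ones. After resampling, this output
is best explained by a few reports that were copied many times, and any given
record is unlikely to be among them.
\end{rem}

\subsection{Optimal MUST at each depth}
For $d\ge1$, define
\[
\varphi(u)=\frac{1-e^{-u}}{u},\qquad \Phi_d=\varphi(\epsilon/d)^d,\qquad
G=\arcsin\tanh(\epsilon/2).
\]

\begin{thm}[optimal PA at depth $d$]\label{thm:depth}
Let $d\ge1$.

\emph{(a)} Every MUST procedure of depth at most $d$ and effective size at
least $m$ satisfies
\[
N_2\ge\tfrac19(1+m\Phi_d)\qquad\text{and}\qquad
N_2\ge me^{-\epsilon/2}(1+G)-\tfrac52 .
\]
\emph{(b)} Some MUST procedure of depth $d$, effective size at least $m$ and
final size $3m$ satisfies $N_2\le9(1+m\Phi_d)$.

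\emph{(c)} Some MUST procedure of depth $d$ and effective size at least $m$
satisfies $N_2\le4+m\Phi_d\,(1+G+\epsilon/(2d))$.

The stage sizes in \emph{(b)} and \emph{(c)} are explicit, do not depend on
$n$, and are $O(m)$ for fixed $\epsilon$ and $d$. These procedures apply
whenever $n\ge b_0$.
\end{thm}

We have $\Phi_d=e^{-\epsilon/2}(\sinh(z)/z)^d$ with $z=\epsilon/(2d)$, so
$\Phi_d\to e^{-\epsilon/2}$ as $d\to\infty$. By (a) and (c), the infimum over
all depths and stage sizes is
\begin{equation}\label{eq:best}
\inf N_2=me^{-\epsilon/2}\big(1+\arcsin\tanh(\epsilon/2)\big)+\theta,
\qquad-\tfrac52\le\theta\le4 .
\end{equation}
Since $G<\epsilon/2$, the coefficient of $m$ is below $1$ for every
$\epsilon>0$. Hence MUST beats WOR at equal variance once $m$ and $n$ are
large enough.

For fixed $d$ and large $\epsilon$, $\Phi_d\sim(d/\epsilon)^d$, so two stages
are far from optimal. Moreover, $\log(\sinh(z)/z)$ has order $\min\{z,z^2\}$.
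For large $\epsilon$ and $m\ge e^{\epsilon/2}$, a depth of order $\epsilon^2$
is therefore necessary and sufficient to come within a constant factor of
\eqref{eq:best}.

\subsection{MUST with a random number of stages}
For fixed $\epsilon$, the exposure in \eqref{eq:best} is still linear in $m$.
Informally, a fixed number of stages perturbs the histogram by nearly Gaussian
noise, whose tails are too light for pure DP. A Gaussian variable with an
exponentially distributed variance is Laplace \citep{andrews}. This suggests
stopping at a geometric time, a device also used for private selection
\citep{liutalwar}. We use the resampling step of \citet{moran}, which replaces
one position at a time.

\begin{defn}[geometric MUST]
Let $2\le b<n$ and $\Lambda>0$. GEO$(b,\Lambda)$ draws $b$ records without
replacement and repeats the following step. With probability
$\Lambda/(\Lambda+b(b-1))$, it stops. Otherwise it deletes a uniformly chosen
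position of the sample and refills it with a copy of a uniformly chosen
remaining position.
\end{defn}
The number of stages is not released. The stages need not be simulated:
Lemma~\ref{lem:law} shows that it suffices to draw a WOR sample of random size
and assign it uniformly random positive multiplicities with sum $b$.

\begin{thm}[PA of geometric MUST]\label{thm:geo}
GEO$(b,\Lambda)$ satisfies $\tau\le1/b+2/\Lambda$ and, for every $k$,
\[
N_k\le\frac n{n-b}\left(k-1+
\sqrt{2\gamma\Big(\Lambda+\frac{2kbn}{n-b}\Big)}\,\right).
\]
In particular, for $m\le n/4$, GEO$(2m,4m)$ has effective size at least $m$,
uses at most $2m$ distinct records, and satisfies
$N_k\le2k+9\sqrt{\gamma km}$.
\end{thm}
The sampler GEO$(2m,4m)$ does not depend on $k$, $\epsilon$ or $R$. With
$m=\lfloor n/4\rfloor$, it gives
$\epsilon'=O\big(\sinh(\epsilon/2)\sqrt{k/n}+k(e^\epsilon-1)/n\big)$, a pure
counterpart of \eqref{eq:shuffle}. The loss in variance can even vanish.
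Taking $b=n-\lceil n^{3/4}\rceil$ and $\Lambda=n^{5/4}$ gives the following.

\begin{cor}[pure PA at no first-order cost]
Fix $k$ and $\epsilon$. There are samplers with effective size
$(1-O(n^{-1/4}))n$ and $\epsilon'=O(n^{-1/8})$.
\end{cor}
By contrast, shuffling all reports has effective size $n$ and
$\epsilon'=\epsilon$.

\subsection{Limit on the PA effect of any sampler}
The next bound allows any number of stages, random sizes, unequal inclusion
probabilities and any number of distinct records.

\begin{thm}[lower bound]\label{thm:lower}
Every sampler of effective size at least $m$ satisfies $N_k\ge\min\{k-1,m\}$.
If $k-1\le m$, it also satisfies
\[
N_k\ge\frac1{45}\sqrt{\frac{(k-1)m}{e^\epsilon+2}} .
\]
\end{thm}
Theorems~\ref{thm:wor}, \ref{thm:geo} and \ref{thm:lower} together determine
the optimal trade-off.

\begin{cor}[optimal PA]\label{cor:opt}
For $m\le n/4$, the infimum of $N_k$ over all samplers of effective size at
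least $m$ lies between two positive absolute constants times
\[
\min\big\{m,\;k+\sqrt{kme^{-\epsilon}}\big\}.
\]
For $k>m$ it equals $m$ and is attained by WOR$(n,m)$.
\end{cor}

\section{Privacy Amplification Comparison}
Table~\ref{tab:num} evaluates the formulas above for one-bit randomizers. No
simulation is involved.

\begin{table}[!htb]
\centering
\caption{PA at effective size $m=10^6$ with $k=2$ and $\delta'=0$}
\label{tab:num}\smallskip
\begin{tabular}{llccc}
\toprule
& sampler & $\epsilon=2$ & $\epsilon=4$ & $\epsilon=8$\\
\midrule
$N_2$ & WOR & $10^6$ & $10^6$ & $10^6$\\
& fixed-depth limit \eqref{eq:best} & $6.86\times10^5$ & $3.12\times10^5$
& $4.64\times10^4$\\
& GEO$(2m,4m)$ & $\le4399$ & $\le1712$ & $\le238$\\
\midrule
$\epsilon'$ at $n=4m$ & WOR & $0.95$ & $2.67$ & $6.61$\\
& GEO$(2m,4m)$ & $\le0.0071$ & $\le0.023$ & $\le0.17$\\
\bottomrule
\end{tabular}
\end{table}

The gain from a fixed depth grows with $\epsilon$ but remains bounded as $m$
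grows. The gain from a random depth grows like $\sqrt m$, and it exceeds a
factor of $200$ in exposure in each column.

\section{Discussion}
For local randomizers, multistage sampling improves the trade-off between
privacy and utility with $\delta'=0$. Equation~\eqref{eq:best} gives the limit
of this improvement for the fixed designs of \citet{must} and one-bit reports.
Corollary~\ref{cor:opt} gives the limit for all samplers. The optimal rate
needs at most $2m$ evaluations of the randomizer, while every sampler of
effective size $m$ needs at least $m$ on average.

The upper bounds at fixed depth are proved only for $k=2$, although the lower
bounds hold for all $k$. The constants in Corollary~\ref{cor:opt} are not
sharp, and the optimal rate for effective sizes close to $n$ remains open. As
with shuffling, the guarantees assume that the other reports are hidden from
the adversary.

\begin{thebibliography}{99}\small
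\bibitem[Andrews and Mallows(1974)]{andrews} Andrews, D.~F. and Mallows, C.~L.
(1974). Scale mixtures of normal distributions. \emph{J. R. Stat. Soc. B} 36.
\bibitem[Balcer and Cheu(2020)]{balcer} Balcer, V. and Cheu, A. (2020).
Separating local \& shuffled differential privacy via histograms.
arXiv:1911.06879.
\bibitem[Balle et~al.(2018)]{balle} Balle, B., Barthe, G., and Gaboardi, M.
(2018). Privacy amplification by subsampling: tight analyses via couplings and
divergences. \emph{NeurIPS}.
\bibitem[Berthier and Karimireddy(2019)]{berthier} Berthier, E. and
Karimireddy, S.~P. (2019). Amplifying R\'enyi differential privacy via
shuffling. arXiv:1907.05156.
\bibitem[Cheu et~al.(2019)]{cheu} Cheu, A., Smith, A., Ullman, J., Zeber, D.,
and Zhilyaev, M. (2019). Distributed differential privacy via shuffling.
\emph{EUROCRYPT}.
\bibitem[Dwork et~al.(2006)]{dwork} Dwork, C., McSherry, F., Nissim, K., and
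Smith, A. (2006). Calibrating noise to sensitivity in private data analysis.
\emph{TCC}.
\bibitem[Erlingsson et~al.(2019)]{erlingsson} Erlingsson, \'U., Feldman, V.,
Mironov, I., Raghunathan, A., Talwar, K., and Thakurta, A. (2019).
Amplification by shuffling: from local to central differential privacy via
anonymity. \emph{SODA}.
\bibitem[Feldman et~al.(2021)]{feldman} Feldman, V., McMillan, A., and Talwar,
K. (2021). Hiding among the clones: a simple and nearly optimal analysis of
privacy amplification by shuffling. \emph{FOCS}.
\bibitem[Ghazi et~al.(2020)]{ghazi} Ghazi, B., Golowich, N., Kumar, R.,
Manurangsi, P., Pagh, R., and Velingker, A. (2020). Pure differentially
private summation from anonymous messages. \emph{ITC}.
\bibitem[Hardt and Talwar(2010)]{hardt} Hardt, M. and Talwar, K. (2010). On
the geometry of differential privacy. \emph{STOC}.
\bibitem[Karlin(1968)]{karlin} Karlin, S. (1968). \emph{Total Positivity}.
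Stanford University Press.
\bibitem[Kingman(1982)]{kingman} Kingman, J.~F.~C. (1982). The coalescent.
\emph{Stochastic Process. Appl.} 13.
\bibitem[Lin et~al.(2025)]{lin} Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X.
(2025). Purifying approximate differential privacy with randomized
post-processing. arXiv:2503.21071.
\bibitem[Liu and Talwar(2019)]{liutalwar} Liu, J. and Talwar, K. (2019).
Private selection from private candidates. \emph{STOC}.
\bibitem[Machanavajjhala et~al.(2008)]{machanavajjhala} Machanavajjhala, A.,
Kifer, D., Abowd, J., Gehrke, J., and Vilhuber, L. (2008). Privacy: theory
meets practice on the map. \emph{ICDE}.
\bibitem[Moran(1958)]{moran} Moran, P.~A.~P. (1958). Random processes in
genetics. \emph{Proc. Cambridge Philos. Soc.} 54.
\bibitem[Murakami et~al.(2025)]{murakami} Murakami, T., Sei, Y., and Eriguchi,
R. (2025). Augmented shuffle protocols for accurate and robust frequency
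estimation under differential privacy. arXiv:2504.07362.
\bibitem[Schuchardt et~al.(2024)]{schuchardt} Schuchardt, J., Stoian, M.,
Kosmala, A., and G\"unnemann, S. (2024). Unified mechanism-specific
amplification by subsampling and group privacy amplification.
arXiv:2403.04867.
\bibitem[Vatutin and Mikhailov(1982)]{vatutin} Vatutin, V.~A. and Mikhailov,
V.~G. (1982). Limit theorems for the number of empty cells in an equiprobable
scheme for group allocation of particles. \emph{Theory Probab. Appl.} 27.
\bibitem[Wang et~al.(2022)]{wang} Wang, Z., Cheng, G., and Awan, J. (2022).
Differentially private bootstrap: new privacy analysis and inference
strategies. arXiv:2210.06140.
\bibitem[Zhao et~al.(2023)]{must} Zhao, X., Zhou, R., and Liu, F. (2023).
Enhancing trade-offs in privacy, utility, and computational efficiency through
MUltistage Sampling Technique (MUST). arXiv:2312.13389.
\end{thebibliography}

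\newpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proof of Theorem~\ref{thm:exact}}
Let $g_\ell(x)$ be the probability that the final sample consists only of ones
when level $\ell$ holds independent Bernoulli$(x)$ bits. Then $g_0(x)=\E x^A$
and
\[
g_d(x)=x^{b_d},\qquad g_\ell=\mathcal B_{b_\ell}g_{\ell+1},\qquad
\mathcal B_bg(x)=\sum_{j=0}^b\binom bjx^j(1-x)^{b-j}g(j/b).
\]
Let $\mathcal G$ be the set of polynomials $g(x)=C\prod_i(x+c_i)$ with $C>0$,
all $c_i\ge0$, and $g(0)=0$. The next lemma shows that every $g_\ell$ lies in
$\mathcal G$. For one occupancy step this is known \citep{vatutin}, and the
argument is the classical one of Laguerre.

\begin{lem}\label{lem:roots}
If $g\in\mathcal G$, then $\mathcal B_bg\in\mathcal G$.
\end{lem}
\begin{proof}
Let $P(z)=\prod_{j=1}^b(z+r_j)$ with $r_j\ge0$, and let $c\ge0$. The function
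$(zP'+cP)/P=c+\sum_jz/(z+r_j)$ is either a positive constant or has imaginary
part of the same sign as that of $z$. So $zP'+cP$ has only real zeros. It has
degree $b$ and nonnegative coefficients, so it is a positive multiple of a
polynomial of the same form as $P$. Therefore
\[
Q(z)=\sum_j\binom bjg(j/b)z^j
=C\prod_i\Big(\frac zb\frac{d}{dz}+c_i\Big)(1+z)^b
\]
has only real zeros, and so does $\mathcal B_bg(x)=(1-x)^bQ(x/(1-x))$. The
coefficients of $\mathcal B_bg$ are nonnegative, because $\mathcal B_b$ maps
$x^j$ to the generating function of the number of cells occupied by $j$ balls
in $b$ cells. Finally, $\mathcal B_bg(0)=g(0)=0$.
\end{proof}

For $g\in\mathcal G$ and $x>0$, put $\lambda(x)=g'(x)/g(x)=\sum_i1/(x+c_i)$
and $\mu(x)=x\lambda(x)$. Then $\lambda$ is decreasing and convex, and $\mu$
is nondecreasing and at least $1$. Write $\lambda_\ell,\mu_\ell$ for the
functions of $g_\ell$. The theorem asserts that $N_2=\mu_0(\gamma)$.

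\begin{proof}[Proof of the theorem]
\emph{Lower bound.} Use randomized response, and compare the all-zero dataset
with a neighbor containing a single one. Given $A$, the changed record is
sampled with probability $A/n$. The all-ones output thus has probabilities
$\E\gamma^A$ and $\E[\gamma^A(1+(A/n)(e^\epsilon-1))]$. Hence
$N_2\ge\mu_0(\gamma)$.

\emph{Upper bound.} Put $b=b_0$. If $d=0$ or $b=1$, then $A=b$ and
Theorem~\ref{thm:wor} gives the claim. Otherwise, by the same theorem, it
suffices to bound by $1+(e^\epsilon-1)\mu_0(\gamma)/b$ the likelihood ratios
of the mechanism that randomizes $b$ given records and runs the WR stages.

Label the outputs $0$ and $1$ so that the substitution raises the probability
of reporting $1$ from $p$ to $p'>p$. Let $p_-$ and $p_+$ be the infimum and
supremum of that probability over all inputs. Then $0<p_-<p_+<1$,
$p_+\le e^\epsilon p_-$, and $p_+-p_-\le\gamma(e^\epsilon-1)$ by
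\eqref{eq:tv}. Let $J$ be the sum of the other $b-1$ reports. Let $w_t(j)$ be
the probability of $t$ ones in the final sample given $j$ ones at level $0$.
The likelihood ratio at a possible output $t$ is
\begin{equation}\label{eq:lr}
\frac{1+p'(r_t-1)}{1+p(r_t-1)},\qquad r_t=\frac{\E w_t(J+1)}{\E w_t(J)},
\end{equation}
and it is increasing in $r_t$.

We use two standard facts \citep{karlin}. A sum of independent Bernoulli
variables has a log-concave mass function, so it increases in the likelihood
ratio order when $1$ is added or a success probability is raised. A Markov
kernel with monotone likelihood ratio, such as
$j\mapsto\mathrm{Bin}(b_{\ell+1},j/b_\ell)$, preserves that order. It follows
that $r_t$ is nondecreasing in $t$, so
\[
r_t\le r=\frac{\E\alpha(J)}{\E\beta(J)},\qquad
\alpha(j)=g_1((j+1)/b),\quad\beta(j)=g_1(j/b).
\]
The ratio $\beta/\alpha$ is nondecreasing because $g_1$ is log-concave. The
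number $1/r$ is its mean under the law of $J$ reweighted by $\alpha$, and
reweighting preserves the likelihood ratio order. So $r$ is at most its value
$r_*>1$ for $J\sim\mathrm{Bin}(b-1,p_-)$. For this $J$ we have
$g_0(p_-)=(1-p_-)\E\beta+p_-\E\alpha$ and $g_0'(p_-)=b(\E\alpha-\E\beta)$.
Thus \eqref{eq:lr} is at most
\[
\frac{1+p_+(r_*-1)}{1+p_-(r_*-1)}=1+\frac{(p_+-p_-)\lambda_0(p_-)}b .
\]
If $p_-\le\gamma$, then
$(p_+-p_-)\lambda_0(p_-)\le(e^\epsilon-1)\mu_0(p_-)
\le(e^\epsilon-1)\mu_0(\gamma)$. If $p_->\gamma$, the same quantity is at most
$\gamma(e^\epsilon-1)\lambda_0(\gamma)=(e^\epsilon-1)\mu_0(\gamma)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:depth}}
The function $\varphi(u)=\int_0^1e^{-ut}dt$ is decreasing and log-convex, with
$\varphi(0)=1$ and $\varphi'(0)=-1/2$. Also
$(\log\varphi)'(u)=1/(e^u-1)-1/u$ and $1/\varphi(u)=u/2+(u/2)\coth(u/2)$.
Hence, for $u>0$,
\begin{equation}\label{eq:phi}
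(\log\varphi)'(u)\ge-\min\{1/2,1/u\},\qquad
e^{-u/2}\le\varphi(u)\le\frac1{1+u/2}.
\end{equation}
Both directions of the theorem rest on an estimate for a single stage.

\begin{lem}\label{lem:stage}
Let $g\in\mathcal G$, $b\ge2$ and $x\in(0,1)$. Let $\lambda$ belong to $g$,
and let $\tilde\lambda,\tilde\mu$ belong to $\mathcal B_bg$. There is $y$ with
$\max\{x,1/b\}<y<1$ such that, for $u=\logit y-\logit x$,
\[
\tilde\lambda(x)=\frac{b(y-x)}{x(1-x)},\qquad
\tilde\mu(x)=by(1-e^{-u}),\qquad
\lambda\Big(y+\frac1{2b}\Big)\le bu\le\lambda\Big(y-\frac1b\Big).
\]
\end{lem}
\begin{proof}
Take $b$ independent Bernoulli$(x)$ bits with sum $H$, and reweight their law
by $g(H/b)$. Under the new law $H\ge1$. Let $I$ be the first bit, and put
$y=\Pr(I=1)=\E H/b\in(1/b,1)$. Differentiating $\log\mathcal B_bg$ gives the
first identity. The second follows from $1-e^{-u}=(y-x)/(y(1-x))$. With
$J\sim\mathrm{Bin}(b-1,x)$, Bayes' rule gives
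\begin{equation}\label{eq:odds}
e^u=\frac{\E g((J+1)/b)}{\E g(J/b)}>1 .
\end{equation}
Dropping the term $J=0$ from the numerator gives
\[
e^u\ge\E\Big[\frac{g((H+1)/b)}{g(H/b)}\,\Big|\,I=0\Big].
\]
The logarithm of the integrand is $\sum_i\log(1+1/(H+bc_i))$, which is convex
and decreasing in $H$. Also $\E[H|I=0]=\E[H(b-H)]/\E[b-H]\le by$. By Jensen's
inequality and the convexity of $\lambda$,
\[
u\ge\int_y^{y+1/b}\lambda\ge\frac1b\,\lambda\Big(y+\frac1{2b}\Big).
\]
For the other direction, \eqref{eq:odds} gives
\[
e^{-u}=\E\Big[\prod_i\Big(1-\frac1{H+bc_i}\Big)\,\Big|\,I=1\Big].
\]
The factors are nonnegative and nondecreasing in $H$. By Chebyshev's
association inequality, the mean of their product is at least the product of
their means. For $c\ge0$, concavity gives
\[
\E\Big[\frac1{H+c}\,\Big|\,I=1\Big]=\frac1{by}\,\E\frac H{H+c}\le\frac1{by+c}.
\]
Hence $e^{-u}\ge g(y-1/b)/g(y)$, and so
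$u\le\int_{y-1/b}^y\lambda\le\lambda(y-1/b)/b$.
\end{proof}

Put $T=\sum_{\ell=0}^d1/b_\ell$. By \eqref{eq:tau},
$\max_\ell1/b_\ell\le\tau\le T\le-\log(1-\tau)\le\tau/(1-\tau)$.

\begin{proof}[Proof of part (a)]
Let the depth be $d'\le d$. Since $\tau\le1/m$, all $b_\ell\ge2$ and
$1/T\ge m-1$. Define an increasing sequence from $x_0=\gamma$ as follows. If
$x_\ell<1$ and $\ell<d'$, take $y_\ell,u_\ell$ from Lemma~\ref{lem:stage}
applied to $g_{\ell+1},b_\ell,x_\ell$. If $x_\ell<1$ and $\ell=d'$, take
$y_\ell=1$; the first identity of the lemma still holds, because
$\lambda_{d'}(x)=b_{d'}/x$. In both cases put $x_{\ell+1}=y_\ell+1/(2b_\ell)$.
Let $L\le d'$ be the last index with $x_L<1$, and put
$a_\ell=\mu_\ell(x_\ell)$. Then $a_0=N_2$, and for $\ell\le L$,
\begin{equation}\label{eq:step}
x_{\ell+1}-x_\ell=\frac{a_\ell(1-x_\ell)+1/2}{b_\ell}.
\end{equation}

\emph{First bound.} For $\ell<L$, the lemma gives
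$a_{\ell+1}\le(b_\ell y_\ell+1/2)u_\ell=a_\ell/\varphi(u_\ell)+u_\ell/2$. By
\eqref{eq:phi},
\[
a_{\ell+1}+1\le(a_\ell+1)/\varphi(u_\ell).
\]
If $x_\ell\le3/4$, then
$\sum_{j<\ell}u_j\le\logit x_\ell-\logit\gamma\le\epsilon+\log3$. Pad these
$u_j$ with zeros to obtain $d$ terms. Log-convexity and \eqref{eq:phi} give
\[
\prod_{j<\ell}\varphi(u_j)\ge\varphi\Big(\frac{\epsilon+\log3}d\Big)^d
\ge\frac{\Phi_d}{\sqrt3}.
\]
The right side of \eqref{eq:step} is at most $(1-\gamma)(a_\ell+1)/b_\ell$.
Summing over the indices with $x_\ell\le3/4$ yields
\[
\frac12\le\frac{3/4-\gamma}{1-\gamma}\le\frac{\sqrt3\,(a_0+1)T}{\Phi_d}.
\]
Since $a_0\ge1\ge\Phi_d$, we conclude that
$1+m\Phi_d\le2+2\sqrt3(a_0+1)\le9a_0$.

\emph{Second bound.} Put $\nu(x)=\sqrt{x(1-x)}$, $\psi(x)=\sqrt{(1-x)/x}$ and
$p_\ell=\lambda_\ell(x_\ell)\nu(x_\ell)$. For $\ell<L$,
\[
p_\ell=\frac{b_\ell(y_\ell-x_\ell)}{\nu(x_\ell)}
=2b_\ell\sinh(u_\ell/2)\,\nu(y_\ell)\ge b_\ell u_\ell\,\nu(y_\ell).
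\]
The lemma therefore gives
$p_{\ell+1}\le b_\ell u_\ell\nu(x_{\ell+1})\le p_\ell\sqrt{x_{\ell+1}/y_\ell}$.
Consequently
\[
p_{\ell+1}-p_\ell\le\frac{p_\ell}{4b_\ell y_\ell}
=\frac{\psi(x_\ell)^2-\psi(y_\ell)^2}{4\psi(x_\ell)}
\le\frac{\psi(x_\ell)-\psi(x_{\ell+1})}2 .
\]
As $\psi(\gamma)=e^{\epsilon/2}$, we have $p_\ell\le p_0+e^{\epsilon/2}/2$ for
all $\ell\le L$. The function $\bar\nu(t)=\nu(\min\{t,1/2\})$ is nondecreasing
and at least $\nu$ on $(0,1)$. Also
$1/(2\nu(\gamma))=\cosh(\epsilon/2)\le e^{\epsilon/2}$. By \eqref{eq:step},
\[
1+G=\int_\gamma^1\frac{dt}{\bar\nu(t)}
\le\sum_{\ell\le L}\frac{x_{\ell+1}-x_\ell}{\bar\nu(x_\ell)}
\le\sum_{\ell\le L}\frac{p_\ell+e^{\epsilon/2}}{b_\ell}
\le T\Big(p_0+\frac32e^{\epsilon/2}\Big).
\]
Thus $N_2=e^{-\epsilon/2}p_0\ge(m-1)e^{-\epsilon/2}(1+G)-3/2$. The claim
follows because $e^{-\epsilon/2}(1+G)\le1$.
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
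Fix $0<v\le\epsilon/d$ and a positive integer $b_d$. For $0\le\ell\le d$,
define $\xi_\ell\le1/2$ and $M_\ell$ by
\[
\logit\xi_\ell=-\epsilon+\ell v,\qquad M_\ell=3+b_d\,\varphi(v)^{d-\ell},
\]
and for $\ell<d$ choose the stage sizes
\[
b_\ell=\Big\lceil\frac{1+M_{\ell+1}/v}{\xi_{\ell+1}}\Big\rceil\ge2 .
\]
We show by downward induction that $\mu_\ell(\xi_\ell)\le M_\ell$. This holds
for $\ell=d$, since $\mu_d=b_d$. For $\ell<d$, apply Lemma~\ref{lem:stage} to
$g_{\ell+1}$, $b=b_\ell$ and $x=\xi_\ell$, and write $\xi=\xi_{\ell+1}$. If
$u>v$, then $y>\xi$. The monotonicity of $\lambda_{\ell+1}$ and $\mu_{\ell+1}$
then gives the contradiction
\[
u\le\frac{\lambda_{\ell+1}(\xi-1/b)}b\le\frac{M_{\ell+1}}{b\xi-1}\le v .
\]
So $u\le v$ and $y\le\xi$. We have $b\xi\le3/2+M_{\ell+1}/v$, and
$1-e^{-v}\le2(1-\varphi(v))$ by \eqref{eq:phi}. Hence
\[
\mu_\ell(\xi_\ell)\le b\xi(1-e^{-v})
\le3(1-\varphi(v))+M_{\ell+1}\varphi(v)=M_\ell .
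\]
This completes the induction. Using $1/b_\ell\le v\xi_{\ell+1}/M_{\ell+1}$ and
$\varphi(v)\ge e^{-v/2}$, we obtain
\[
N_2\le3+b_d\,\varphi(v)^d,\qquad
b_dT\le1+v\sum_{j=0}^{d-1}\xi_{d-j}\,e^{jv/2}.
\]

For (b), let $v$ solve $dv+\log(1+v)=\epsilon$, and take $b_d=3m$. Then
$\xi_{d-j}\le e^{-jv}/(1+v)$. Since $1/(1-e^{-v/2})\le1+2/v$, we get
$b_dT\le1+(v+2)/(v+1)\le3$, so $\tau\le1/m$. By \eqref{eq:phi},
$\varphi(v)^d\le\Phi_d\exp((\epsilon-dv)/v)\le e\Phi_d$. Thus
$N_2\le3+3em\Phi_d\le9(1+m\Phi_d)$.

For (c), take $v=\epsilon/d$. Then $\xi_{d-j}e^{jv/2}=1/(2\cosh(jv/2))$, so
\[
b_dT\le1+\frac v2+\int_0^\epsilon\frac{dt}{2\cosh(t/2)}=1+\frac v2+G .
\]
The choice $b_d=\lceil m(1+G+v/2)\rceil$ gives $\tau\le1/m$ and the stated
bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:geo}}
We first identify the law of the multiplicities. Their uniformity given $A$ is
a classical property of the coalescent \citep{kingman}, and we include a
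direct check.

\begin{lem}\label{lem:law}
Under GEO$(b,\Lambda)$, given $A=j$, the vector $K$ has the uniform law $W_j$
on vectors with sum $b$ and exactly $j$ positive entries. The probabilities
$q_j=\Pr(A=j)$ are positive for $1\le j\le b$, and
\begin{equation}\label{eq:q}
\frac{q_{j+1}}{q_j}=\frac{j(j-1)+\Lambda}{j(j+1)}\qquad(1\le j<b).
\end{equation}
Moreover, $1-\tau=(1-1/b)\Lambda/(\Lambda+2)$.
\end{lem}
\begin{proof}
For $i\ne l$, one stage moves a unit from $K_l$ to $K_i$ with probability
$K_iK_l/(b(b-1))$. Start from $W_j$. The net flow into a vector with $j$
positive entries is proportional to
\[
\textstyle\sum_{i\ne l}\big[(K_i-1)(K_l+1)-K_iK_l\big]=-j(j-1),
\]
where $i,l$ range over its support. The flow into a vector with $j-1$ positive
entries is proportional to $(n-j+1)(b-j+1)$, which does not depend on the
vector. So one stage maps $W_j$ to a mixture of $W_j$ and $W_{j-1}$, with
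weight $j(j-1)/(b(b-1))$ on the latter. The process starts from $W_b$, so the
final law is $\sum_jq_jW_j$ with
\[
q_j=\frac\Lambda{j(j-1)+\Lambda}\prod_{i=j+1}^b\frac{i(i-1)}{i(i-1)+\Lambda}.
\]
This gives \eqref{eq:q}. Each stage multiplies the probability that two
distinct positions hold distinct records by $1-2/(b(b-1))$. Averaging over the
geometric number of stages gives $\Lambda/(\Lambda+2)$, and hence the formula
for $\tau$.
\end{proof}

\begin{proof}[Proof of the theorem]
The bound on $\tau$ follows from the lemma. By symmetry, suppose that record
$n$ is substituted. Let $R_j$ be the report distribution of record $j$ under
$X$, and let $R_n'$ be that of record $n$ under $X'$. Discard symbols that
never occur, so that $\rho_s=\inf_xR(s|x)>0$ for all $s$. Put
$D_s=R_n'(s)-R_n(s)$. Then $\sum_sD_s=0$, and by local DP and \eqref{eq:tv},
\begin{equation}\label{eq:D}
|D_s|\le(e^\epsilon-1)\rho_s,\qquad
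\textstyle\sum_sD_s^2/\rho_s\le2\gamma(e^\epsilon-1)^2 .
\end{equation}

\emph{Step 1: the probability of an output.} Fix a histogram $y$ with sum $b$.
Let $c(t,j)$ be the number of ways to write $t$ as an ordered sum of $j$
positive integers, with $c(0,0)=1$. For all $t,j\ge0$ we have
$j\,c(t,j+1)=(t-j)\,c(t,j)$. For a vector $a$ of $k$ nonnegative integers with
sum $|a|$, define
\[
h(a)=\frac{q_{|a|}}{\binom n{|a|}\binom{b-1}{|a|-1}}\prod_sc(y_s,a_s)
\]
if $1\le|a|\le b$, and $h(a)=0$ otherwise. Consider a given set of records, of
which $a_s$ report $s$. By Lemma~\ref{lem:law}, $h(a)$ is the probability that
exactly this set is sampled and that $Y=y$. Let $e_s$ be the $s$th unit
vector. For $1\le|a|<b$, \eqref{eq:q} gives
\[
a_s\,h(a+e_s)=h(a)\,\frac{y_s-a_s}{b-|a|}\cdot
\frac{|a|(|a|-1)+\Lambda}{n-|a|}.
\]
The left side vanishes for all other $a$. Summing over $s$, for all $|a|<n$,
\begin{equation}\label{eq:h}
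\sum_sa_s\,h(a+e_s)\le h(a)\,\frac{|a|(|a|-1)+\Lambda}{n-|a|}.
\end{equation}

A configuration $\sigma\in\{0,1,\dots,k\}^{n-1}$ lists the reports of the
first $n-1$ records, with $0$ for a record that is not sampled. Let
$a_s=\#\{j:\sigma_j=s\}$ and $\pi(\sigma)=\prod_{j:\sigma_j\ne0}R_j(\sigma_j)$.
Put
\[
V_0=\sum_\sigma\pi(\sigma)h(a),\qquad V_s=\sum_\sigma\pi(\sigma)h(a+e_s).
\]
The probability of $y$ under $X$ is $P=V_0+\sum_sR_n(s)V_s$, and under $X'$ it
is $P'=P+\sum_sD_sV_s$. Since $b<n$, some configuration has $a=y$, so $V_0>0$.
Let $\E_0$ denote expectation under the weights $\pi(\sigma)h(a)/V_0$. These
are supported on $1\le|a|\le b$.

\emph{Step 2: replacing record $n$ by an unsampled record.} Define
\[
U_s(\sigma)=\sum_{j:\sigma_j=0}R_j(s),\qquad
T_s(\sigma)=\sum_{j:\sigma_j=s}\frac1{U_s(\sigma)+R_j(s)} .
\]
For every function $F$,
\begin{equation}\label{eq:switch}
\sum_\sigma\pi(\sigma)h(a+e_s)F(a+e_s)
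=\sum_\sigma\pi(\sigma)h(a)F(a)T_s(\sigma).
\end{equation}
Indeed, a nonzero term on the left has $|a|\le b-1\le n-2$, so
$U_s(\sigma)>0$. Multiply it by $\sum_{j:\sigma_j=0}R_j(s)/U_s(\sigma)=1$. For
each such $j$, let $\sigma'$ be $\sigma$ with entry $j$ set to $s$. Then
$\pi(\sigma')=\pi(\sigma)R_j(s)$ and $U_s(\sigma)=U_s(\sigma')+R_j(s)$.
Summing over the pairs $(\sigma',j)$ gives the right side.

Taking $F=1$ gives $V_s/V_0=\E_0T_s$. Since $P\ge V_0$,
\begin{equation}\label{eq:score}
P'/P-1\le\max\Big\{0,\ \E_0\sum_sD_sT_s\Big\}.
\end{equation}
Taking $F(a)=a_s-1$ in \eqref{eq:switch} and using \eqref{eq:h} gives
\begin{equation}\label{eq:second}
\E_0\sum_s(a_s-1)T_s\le\E_0\,\frac{|a|(|a|-1)+\Lambda}{n-|a|}.
\end{equation}

\emph{Step 3: a chi-squared bound.} If $a_s\ge1$, put $B_s=a_s/T_s$, the
harmonic mean of the numbers $U_s+R_j(s)$ with $\sigma_j=s$. If $a_s=0$, put
$B_s=U_s+\rho_s$. In both cases $T_s=a_s/B_s$ and
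$U_s+\rho_s\le B_s\le U_s+1$. As $\sigma$ has $n-1-|a|$ zero entries,
\[
B_s\ge(n-b)\rho_s,\qquad\textstyle\sum_sB_s\le n-|a|+k-1 .
\]
Put $\tilde a_s=\max\{a_s-1,0\}$, $\zeta=|a|/(n-|a|)$ and
$Q=\sum_sB_s(\tilde a_s/B_s-\zeta)^2$. The $D_s$ sum to zero, so at most $k-1$
of them are positive. By the Cauchy--Schwarz inequality and \eqref{eq:D},
\begin{align}
\sum_sD_sT_s&=\sum_{s:a_s\ge1}\frac{D_s}{B_s}
+\sum_sD_s\Big(\frac{\tilde a_s}{B_s}-\zeta\Big)\notag\\
&\le(e^\epsilon-1)\left(\frac{k-1}{n-b}+\sqrt{\frac{2\gamma Q}{n-b}}\right).
\label{eq:cs}
\end{align}
We have $\tilde a_s^2/B_s\le(a_s-1)T_s$ and $\sum_s\tilde a_s\ge|a|-k$.
Expanding the square gives
\[
Q\le\sum_s(a_s-1)T_s-2\zeta(|a|-k)+\zeta^2(n-|a|+k-1).
\]
After \eqref{eq:second} is applied, the terms $|a|^2/(n-|a|)$ cancel, leaving
\[
\E_0Q\le\E_0\left[\frac{\Lambda+(2k-1)|a|}{n-|a|}
+\frac{(k-1)|a|^2}{(n-|a|)^2}\right]
\le\frac1{n-b}\Big(\Lambda+\frac{2kbn}{n-b}\Big).
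\]
Combine this with \eqref{eq:score}, \eqref{eq:cs} and
$\E_0\sqrt Q\le\sqrt{\E_0Q}$. As $y$ and the ordered pair $(X,X')$ were
arbitrary, the bound on $N_k$ follows.

For $b=2m\le n/2$ and $\Lambda=4m$, we have $\tau\le1/m$, $n/(n-b)\le2$ and
$\Lambda+2kbn/(n-b)\le10km$. Hence
$N_k\le2k+2\sqrt{20\gamma km}\le2k+9\sqrt{\gamma km}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Write $N=N_k$ and $\kappa=k-1$. For a set $O$ of histograms and a probability
vector $x$ on $[k]$, let $f_O(x)=\Pr_x(Y\in O)$, where all reports are i.i.d.\
with law $x$. Suppose that a probability vector $x'$ satisfies
$e^{-\epsilon}\le x'_s/x_s\le e^\epsilon$ for all $s$. Then $x$ and $x'$ define
an $\epsilon$-DP randomizer with two inputs. The probability of $O$ is
multilinear in the $n$ report distributions. So the derivative of $f_O$ along
$x'-x$ is the sum over $i$ of the change caused by giving record $i$ the law
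$x'$. Each change is at most $(e^{\epsilon'}-1)f_O(x)$ in absolute value, and
thus
\begin{equation}\label{eq:deriv}
|\partial_{x'-x}f_O(x)|\le N(e^\epsilon-1)f_O(x).
\end{equation}

\emph{First bound.} Let $j=\min\{\kappa,m\}$. Take
\[
x=\Big(\frac\gamma\kappa,\dots,\frac\gamma\kappa,1-\gamma\Big),\qquad
x'=\Big(\frac{1-\gamma}\kappa,\dots,\frac{1-\gamma}\kappa,\gamma\Big).
\]
Let $O$ consist of the histograms with $Y_k=0$ and at least $j$ positive
entries. Since $\E[1/A]\le\tau\le1/m$, we have $\Pr(A\ge m)>0$, so $f_O(x)>0$.
Giving record $i$ the law $x'$ multiplies $\Pr(Y\in O,K_i>0)$ by $e^\epsilon$
and leaves $\Pr(Y\in O,K_i=0)$ unchanged. The derivative in \eqref{eq:deriv}
therefore equals $(e^\epsilon-1)\E_x[A\one\{Y\in O\}]$, which is at least
$j(e^\epsilon-1)f_O(x)$. Hence $N\ge j$.

\emph{Second bound.} We use a volume argument in the style of \citet{hardt},
near a distribution under which $\kappa$ of the symbols are rare. Put
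$w=1/(\kappa(e^\epsilon+2))$. The claim is $N\ge\kappa\sqrt{wm}/45$. If
$wm<45^2$, it follows from $N\ge\kappa$. Assume therefore that $wm\ge45^2$.

Identify $x$ with its first $\kappa$ coordinates, and let $x\in[w,2w]^\kappa$.
Then $x_k\ge e^\epsilon w\kappa$. For $I\subseteq[\kappa]$, form $x'$ by adding
$(e^\epsilon-1)w$ to each coordinate in $I$ and subtracting the total from
$x_k$. This $x'$ is admissible in \eqref{eq:deriv}, so
$|\sum_{s\in I}\partial_sf_O|\le Nf_O/w$. Separating positive and negative
partial derivatives gives $\|\nabla f_O\|_1\le2Nf_O/w$. Hence, for
$x,z\in[w,2w]^\kappa$ and every $O$,
\begin{equation}\label{eq:lip}
f_O(z)\ge f_O(x)\exp(-2N\|x-z\|_\infty/w).
\end{equation}
The vector $\hat Y=(Y_1,\dots,Y_\kappa)/|K|$ is a function of $Y$, and
\[
\E_x\|\hat Y-x\|_2^2=\tau\sum_{s\le\kappa}x_s(1-x_s)\le2w\kappa/m .
\]
With $r=2\sqrt{w\kappa/m}$, Markov's inequality gives
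$\Pr_x(\|\hat Y-x\|_2\le r)\ge1/2$. Let $C\subseteq[w,2w]^\kappa$ be a cube
with side $t=45\sqrt{w/m}\le w$ and center $z$. By \eqref{eq:lip}, Fubini's
theorem and the standard bound on the volume of a Euclidean ball,
\[
\frac12t^\kappa e^{-Nt/w}\le\int_C\Pr\nolimits_z(\|\hat Y-x\|_2\le r)\,dx
\le\Big(\frac{2\pi er^2}\kappa\Big)^{\kappa/2}\le\Big(\frac t{2e}\Big)^\kappa .
\]
The last step uses $2e\sqrt{8\pi e}<45$. Thus $Nt/w\ge\kappa$, which is
$N\ge\kappa\sqrt{wm}/45$.
\end{proof}

\end{document}
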